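\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\Conv}{Conv}
\DeclareMathOperator{\interior}{int}

\title{An Inexact Proximal Linearized DC Algorithm\\ Whose Inner Loop May Be Stopped at Will}
\author{Claude}
\date{Autonomous unpublished manuscript}

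\begin{document}
\maketitle

\begin{abstract}
Inexact difference-of-convex (DC) algorithms usually leave their inner loop once the accuracy of the inner iterate has been certified. Zhang and Yamada gave a test that every convergent inner solver passes in finite time. It requires the $\epsilon$-subdifferential of the first convex component, or a representation of that component as a finite maximum of smooth functions, and it comes with no bound on the waiting time. We show that the same convergence guarantees hold without any accuracy test, for an arbitrary proper lower semicontinuous convex first component. The inner loop may be stopped after any number of steps, for instance one, provided that one more step is spent on an earlier subproblem at an arbitrarily sparse infinite set of iterations. The outer loop uses only the values of the first component at the iterates of the solver. We prove that methods with such local information must return to earlier subproblems, and that they cannot guarantee convergence of the whole sequence. For solvers with a uniform error bound, we determine the exact minimax criticality gap after $t$ solver steps among methods that move only to iterates of the solver. An implementation of our algorithm attains this value asymptotically, within any prescribed factor larger than one, without knowing the error bound, the initial optimality gap or $t$.
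\end{abstract}

\noindent\textbf{Keywords:} DC programming, proximal linearized method, nested algorithm, stopping rule, minimax complexity

\section{Introduction}\label{sec:intro}
We study the difference-of-convex (DC) program
\begin{equation*}
(\mathrm{DCP})\qquad \underset{x\in\R^n}{\text{minimize}}\;\; f(x)\coloneqq g(x)-h(x),
\end{equation*}
in which $g$ and $h$ are proper, lower semicontinuous and convex, and neither has to be smooth. A point $x$ is \emph{critical} if $\partial g(x)\cap\partial h(x)\neq\emptyset$. The DC algorithm \cite{pham} and its proximal linearized version (PLDCA) \cite{sun,souza} search for such points by linearizing $h$. Given $x_k$, PLDCA picks $u_k\in\partial h(x_k)$ and takes $x_{k+1}$ to be the solution of
\begin{equation*}
(\mathrm{PP})\qquad \underset{z\in\R^n}{\text{minimize}}\;\; g(z)-\ip{u_k}{z-x_k}+\frac{1}{2\lambda}\norm{z-x_k}^2 .
\end{equation*}
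When (PP) is handed to an iterative solver, one has to decide when to stop that solver.

Souza et al.\ \cite{souza} stop at an inner iterate $z$ that gives sufficient descent and satisfies $\dist(u_k,\partial g(z))\le\theta\norm{z-x_k}$. Zhang and Yamada \cite{zy} showed that a convergent solver may never pass this test. Their algorithm tPLDCA uses instead
\begin{equation}\label{eq:zytest}
\dist\bigl(u_k,\partial_{\zeta_k}g(z)\bigr)\le\theta\norm{z-x_k},\qquad 0<\zeta_k\to0 .
\end{equation}
For $g$ equal to a finite convex function plus the indicator of a closed convex set, their main result \cite[Thms.~4.5--4.7]{zy} says that the inner loop terminates for every convergent solver and that all cluster points of $(x_k)$ are critical. Since (\ref{eq:zytest}) is hard to evaluate, their implementable version \cite[Thms.~6.1 and 6.3]{zy} assumes that $g$ is the maximum of finitely many given smooth convex functions. Neither version bounds the number of inner steps.

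Later inexact DC algorithms also rest on certificates of accuracy. Yang et al.\ \cite{yht} impose relative criteria on an approximate subgradient supplied with the inner iterate, and obtain convergence of the whole sequence under conditions that include the Kurdyka--\L ojasiewicz (KL) property. Ferreira et al.\ \cite{fmss} use a subgradient test like that of \cite{souza}. Khanh et al.\ \cite{khanh} require $\epsilon$-solutions of the subproblems, and prove that their adaptive reduction of $\epsilon$ stops at noncritical points. Bundle methods \cite{ot,oliveira} and, for smooth $g$ on a compact set, Frank--Wolfe methods \cite{maskan,pokutta} produce their own certificates, but they prescribe the solver. In convex optimization, a fixed number of inner steps has been justified for a particular warm-started solver \cite{chenloris}. Also in the convex setting, Machart et al.\ \cite{machart} choose the inner loop lengths by optimizing an upper bound that depends on the rate of the solver, and they propose an adaptive heuristic.

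We keep the solver arbitrary, as in \cite{zy}, and remove the certificate. Our results are the following.
\begin{enumerate}
\item[(a)] We propose the anchored PLDCA (aPLDCA). It has all the convergence properties proved for tPLDCA and tolerates the same errors in $u_k$, \emph{whatever rule is used to stop the inner loop} (Theorems \ref{thm:values} and \ref{thm:main}). In particular, two solver steps per outer iteration suffice. No structure or continuity is required of $g$, and the outer loop only evaluates $g$ at the initial point and at iterates of the solver. The price is that a few earlier subproblems, the anchors, are revisited. Their number and the extra solver steps may grow arbitrarily slowly.

\item[(b)] We prove that this price cannot be avoided. A method that sees $g$ only near the iterates of the solver, and is correct for all convergent solvers, must pursue infinitely many subproblems indefinitely (Theorem \ref{thm:revisit}). The failure found in \cite{zy} for one stopping test is therefore shared by all local tests. Moreover, every such method has a divergent sequence of iterates on a linear program in the plane (Theorem \ref{thm:diverge}).

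\item[(c)] For solvers with error at most $e(i)$ after $i$ steps, we find the exact minimax criticality gap after $t$ steps, for every $e$ and $t$, among methods that move only to iterates of the solver (Theorem \ref{thm:minimax}). A rule for the inner loop lengths that does not know $e$ brings aPLDCA asymptotically within a factor $1+6\eta$ of this value, where $\eta\in(0,1/4]$ is arbitrary (Theorem \ref{thm:adaptive} and Corollary \ref{cor:optimal}).
\end{enumerate}
To our knowledge, (a) is the first guarantee of criticality for an inexact DC algorithm that needs neither a certificate nor a convergence rate from an arbitrary solver.

Sec.~\ref{sec:prelim} fixes the setting. Sec.~\ref{sec:local} contains the impossibility results, which motivate the algorithm of Sec.~\ref{sec:alg}. Sec.~\ref{sec:minimax} computes the minimax gap, and Sec.~\ref{sec:impl} gives the implementation that approaches it. Sec.~\ref{sec:concl} concludes.

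\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $\Gamma_0(\R^n)$ for the proper lower semicontinuous convex functions on $\R^n$, and $\iota_C$ for the indicator function of a set $C$. For $\psi\in\Gamma_0(\R^n)$, $x\in\dom\psi$ and $\epsilon\ge0$, let
\[
\partial_\epsilon\psi(x)\coloneqq\{v\mid \psi(z)\ge\psi(x)+\ip{v}{z-x}-\epsilon\ \text{ for all }z\},\qquad \partial\psi\coloneqq\partial_0\psi .
\]
The parameter $\lambda>0$ is fixed throughout. A subproblem is identified with a pair $y=(x,u)\in\R^{2n}$. Its objective, solution and optimal value are
\[
\varphi_y(z)\coloneqq g(z)-\ip{u}{z-x}+\frac{\norm{z-x}^2}{2\lambda},\qquad
P(y)\coloneqq\arg\min\varphi_y,\qquad E(y)\coloneqq\min\varphi_y .
\]
For $x\in\dom g$, the \emph{criticality gap} is $G(y)\coloneqq\varphi_y(x)-E(y)=g(x)-E(y)$.

\subsection{Problem Setup}
We assume that $g,h\in\Gamma_0(\R^n)$ and that the following hold.
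\begin{assumption}\label{as:inf}
$\inf f>-\infty$.
\end{assumption}
\begin{assumption}\label{as:h}
$\dom h=\R^n$.
\end{assumption}
\begin{assumption}\label{as:solver}
For each $y\in\dom g\times\R^n$, the solver generates points $z_1(y),z_2(y),\dots$ of $\dom g$ such that $\varphi_y(z_i(y))\to E(y)$.
\end{assumption}
An \emph{instance} consists of such $g$, $h$ and solver, together with a point $x_0\in\dom g$.

\begin{remark}[Comparison with the assumptions of \cite{zy}]
Assumptions \ref{as:inf} and \ref{as:h} are those of \cite{zy}. The other two standing assumptions there imply that $g$ is continuous on its domain and that $z_i(y)\to P(y)$, and hence they imply Assumption \ref{as:solver}. Our setting also covers, for example, entropies and logarithmic barriers. The convergence in Assumption \ref{as:solver} need not be monotone, nor locally uniform in $y$.
\end{remark}

\begin{lemma}\label{lem:basic}
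\begin{enumerate}
\item[(a)] The maps $P$, $E$ and $g\circ P$ are finite and continuous on $\R^{2n}$.
\item[(b)] If $y\in\dom g\times\R^n$, then $z_i(y)\to P(y)$ and $g(z_i(y))\to g(P(y))$.
\item[(c)] If $y=(x,u)\in\dom g\times\R^n$, then
\[
\norm{P(y)-x}^2\le2\lambda G(y),\qquad \dist\bigl(u,\partial_{G(y)}g(x)\bigr)\le\sqrt{2G(y)/\lambda}.
\]
In particular, $G(y)=0$ implies $u\in\partial g(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Completing the square shows that $P(y)=\Prox_{\lambda g}(x+\lambda u)$, and that $E(y)+\lambda\norm{u}^2/2$ is the Moreau envelope of $g$ at $x+\lambda u$. Both are continuous \cite[Ch.~12]{bc}. Since $\varphi_y(z)$ is the sum of $g(z)$ and a continuous function of $(y,z)$, (a) follows.

Strong convexity gives $\varphi_y(z)-E(y)\ge\norm{z-P(y)}^2/(2\lambda)$. Taking $z=z_i(y)$ yields $z_i(y)\to P(y)$, and then Assumption \ref{as:solver} yields the rest of (b). Taking $z=x$ yields the first inequality of (c). Finally, put $p=P(y)$ and $v=u-(p-x)/\lambda\in\partial g(p)$. Then $v\in\partial_\epsilon g(x)$ for
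\[
\epsilon=g(x)-g(p)-\ip{v}{x-p}=G(y)-\norm{p-x}^2/(2\lambda)\le G(y),
\]
and $\norm{u-v}=\norm{p-x}/\lambda\le\sqrt{2G(y)/\lambda}$.
\end{proof}

By part (c), the gap $G$ controls the kind of quantity that is tested in (\ref{eq:zytest}).

\section{Termination Issue of All Local Stopping Tests}\label{sec:local}
We first specify the methods to which our negative results apply.

\begin{definition}\label{def:method}
A \emph{solver-driven method} is a deterministic procedure that performs a sequence of operations of the two kinds below. A point is \emph{available} if it is $x_0$ or was returned by an earlier request.
\begin{itemize}
\item \emph{Request} $z_i(x,u)$, where $x$ is available, $u\in\partial h(x)$, and either $i=1$ or $z_{i-1}(x,u)$ was requested earlier. This costs one solver step.
\item \emph{Report} an available point as the next outer iterate.
\end{itemize}
The method is \emph{local} if each operation is determined by $h$, $x_0$, the points returned so far and the germs of $g$ at the available points. (Two functions have the same germ at $x$ if they agree on a neighbourhood of $x$.) It is \emph{reliable} if, on every instance with polyhedral $g$ and $h$, it reports an infinite sequence all of whose cluster points are critical. A method that halts is regarded as repeating its last report.
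\end{definition}

A local method may use the values and full subdifferentials of $g$ at all points seen so far, as well as counters and tolerances of any kind. The algorithm of \cite{souza} is local. The tests of \cite{zy} are not, since they use $\partial_\zeta g$ or the inactive pieces of a maximum. Methods that evaluate $g$ at points of their own choice are not local either.

Both proofs in this section use a resisting oracle in the sense of \cite{ny}. The first starts from the halving solver of \cite[Example~3.2]{zy}.

\begin{theorem}[Earlier subproblems must be revisited]\label{thm:revisit}
Let $n=1$, $g=\lvert\cdot\rvert$, $h=0$ and $x_0=\lambda$. Let $z_i(x,0)=2^{-i}x$ for $x\in(0,\lambda]$, and let the solver be exact on all other inputs. On this instance, every reliable local method requests the entire sequence $(z_i(x,0))_{i\ge1}$ for infinitely many distinct $x$.
\end{theorem}
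\begin{proof}
Assumption \ref{as:solver} holds because $P(x,0)=0$ for $x\in(0,\lambda]$. All available points lie in $(0,\lambda]$. Let $I(x)\in\{0,1,\dots,\infty\}$ be the supremum of the indices $i$ for which $z_i(x,0)$ is requested, with $I(x)=0$ if there is none. Suppose that $X\coloneqq\{x\mid I(x)=\infty\}$ is finite. Choose $s\in(0,1)$ with $X\subset[\lambda s,\lambda]$, and set
\[
\tilde g(x)\coloneqq\max\{x,\ sx,\ -1\}.
\]
Define a solver for $\tilde g$ as follows. On input $(x,0)$ with $x\in(0,\lambda]$, its $i$th iterate is $2^{-i}x$ if $i\le I(x)$. In all other cases it returns the exact solution.

This solver satisfies Assumption \ref{as:solver}. Indeed, it is eventually exact unless the input is $(x,0)$ with $x\in X$. In that case $x/\lambda\in[s,1]=\partial\tilde g(0)$, so the exact solution is $0=\lim_i2^{-i}x$.

Since $\tilde g=g$ on $(0,\infty)$, induction on the operations shows that the method behaves identically on the two instances. Its reports for $\tilde g$ therefore have a cluster point in $[0,\lambda]$. All subgradients of $\tilde g$ on that interval are at least $s$, so this point is not critical. This contradicts reliability.
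\end{proof}

Call a method \emph{nested} if, between the reports $x_k$ and $x_{k+1}$, it requests only iterates for one pair $(x_k,u_k)$, and takes $x_{k+1}$ to be $x_k$ or one of these iterates.

\begin{corollary}\label{cor:nested}
No nested local method is reliable.
\end{corollary}
\begin{proof}
Run a reliable nested local method on the instance of Theorem \ref{thm:revisit}. Each of its inner loops is finite, so $I(x)=\infty$ requires $x_k=x$ for infinitely many $k$. Since $(x_k)$ is nonincreasing, there is at most one such $x$. This contradicts the theorem.
\end{proof}

Thus any local stopping test, however it is designed, either loops forever or allows a noncritical cluster point on some instance. The next result shows that a reliable local method cannot be upgraded to a convergent one by a KL assumption.

\begin{theorem}[The whole sequence need not converge]\label{thm:diverge}
Let $C=[-1,1]\times[0,1]$, $g(\xi_1,\xi_2)=\xi_2+\iota_C(\xi_1,\xi_2)$ and $h=0$. For every reliable local method there are $x_0\in C$ and a solver satisfying Assumption \ref{as:solver} for which the reported sequence does not converge.
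\end{theorem}
\begin{proof}
For $m\ge1$ put
\[
p_m=((-1)^m,2^{-m}),\qquad C_m=\Conv\{(-1,1),(1,1),p_1,\dots,p_m\},\qquad g_m=g+\iota_{C_m}.
\]
The sets $C_m$ increase, have nonempty interiors, and converge to $C$ in the Hausdorff distance. The only critical point of $g_m-h$ is $p_m$. Let $\Pi_m(x)$ and $\Pi(x)$ be the projections of $x-(0,\lambda)$ onto $C_m$ and $C$. They solve the subproblem $(x,0)$ for $g_m$ and $g$, respectively. Every cluster point of $(\Pi_m(x))_m$ is a nearest point of $C$ to $x-(0,\lambda)$, so $\Pi_m(x)\to\Pi(x)$.

Fix $x_0\in\interior C_1$. Only inputs with $u=0$ are ever requested, so we take all solvers to be exact for $u\ne0$. We construct solvers $T_m$ for $g_m$ and times $0=\tau_0<\tau_1<\cdots$. Here $T_m(x,i)$ denotes the $i$th iterate on input $(x,0)$. Let $Q_m$ be the finite set of pairs $(x,i)$ requested in the first $\tau_m$ operations on $(g_m,T_m)$, and let $Q_0=\emptyset$.

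Define $T_m=T_{m-1}$ on $Q_{m-1}$. For every other pair $(x,i)$ with $x\in C_m$, let $T_m(x,i)$ be a point of $\interior C_m$ within distance $1/i$ of $\Pi_m(x)$. Then $T_m$ takes its values in $\interior C_m$, and it satisfies Assumption \ref{as:solver} because $Q_{m-1}$ is finite. For $m\ge2$ we have $g_m=g_{m-1}$ on $\interior C_{m-1}$, so the first $\tau_{m-1}$ operations on $(g_m,T_m)$ and on $(g_{m-1},T_{m-1})$ coincide. By reliability and compactness, the reports on $(g_m,T_m)$ converge to $p_m$. Choose $\tau_m>\tau_{m-1}$ such that operation $\tau_m$ reports a point within distance $1/2$ of $p_m$. Then $Q_{m-1}\subset Q_m$.

Now set $T(x,i)=T_m(x,i)$ if $(x,i)\in Q_m\setminus Q_{m-1}$ for some $m$, and $T(x,i)=\Pi(x)$ otherwise. In the first case,
\[
\norm{T(x,i)-\Pi(x)}\le 1/i+\norm{\Pi_m(x)-\Pi(x)},
\]
and $m\to\infty$ as $i\to\infty$ through such indices, because each $Q_m$ is finite. Hence $T(x,i)\to\Pi(x)$, and $T$ satisfies Assumption \ref{as:solver} for $g$.

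For each $m$ we have $T=T_m$ on $Q_m$ and $g=g_m$ on $\interior C_m$. So the first $\tau_m$ operations on $(g,T)$ are those on $(g_m,T_m)$. The first coordinate of the reports is therefore at least $1/2$ infinitely often, and at most $-1/2$ infinitely often.
\end{proof}

\section{The Proposed Inexact PLDCA with Freely Terminated Inner Loop}\label{sec:alg}
Theorem \ref{thm:revisit} shows that infinitely many subproblems must be pursued indefinitely. We now show that a suitable choice of them is sufficient, however little effort they receive. The proposed method is Algorithm \ref{alg:main}. It uses the index sequence
\[
(j_q)_{q\ge1}=(1,\ 1,2,\ 1,2,3,\ 1,2,3,4,\ \dots)
\]
and the following metric on $\R^{2n}$:
\[
d(y,y')\coloneqq\Bigl\lVert\frac{y}{1+\norm{y}}-\frac{y'}{1+\norm{y'}}\Bigr\rVert .
\]

\begin{algorithm}[ht]
\caption{Anchored PLDCA (aPLDCA)}\label{alg:main}
\textbf{Parameters:} $\sigma\in(0,1)$; $\rho,\gamma\ge0$ with $\rho+\gamma<(1-\sigma)/\lambda$; any infinite sequence of integer \emph{checkpoints} $0\le k_1<k_2<\cdots$.

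\medskip
Choose $x_{-1},x_0\in\dom g$. For $k=0,1,2,\dots$ do the following.

\medskip
\textbf{Step 1:} find $u_k$ such that
\begin{equation}\label{eq:u}
\dist\bigl(u_k,\partial_{\epsilon_k}h(x_k)\bigr)\le\gamma\norm{x_k-x_{k-1}},\qquad \epsilon_k\coloneqq\rho\norm{x_k-x_{k-1}}^2,
\end{equation}
and put $y_k\coloneqq(x_k,u_k)$.

\medskip
\textbf{Step 2:} run the solver on $y_k$, and stop it after any finite number $N_k\ge1$ of steps.

\medskip
\textbf{Step 3:} if $k=k_q$ for some $q$, put $j=j_q$ and do the following.
\begin{itemize}
\item If the \emph{anchor} $a_j$ does not exist yet, create it. For $j=1$ take $a_1=y_k$. For $j>1$ take a maximizer of $\min_{i<j}d(\cdot,a_i)$ among the pairs $y_l$ generated since $a_{j-1}$ was created.
\item Advance the run of the solver on $a_j$ by one step (its first step if $a_j$ is new), and store the new iterate as $w_j$.
\end{itemize}

\textbf{Step 4:} let $W_k$ consist of $x_k$, $z_{N_k}(y_k)$ and the stored points $w_j$. Let $x_{k+1}$ minimize $\varphi_{y_k}$ over those $z\in W_k$ that satisfy
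\begin{equation}\label{eq:descent}
D_k(z)\coloneqq g(x_k)-g(z)+\ip{u_k}{z-x_k}\ge\frac{1-\sigma}{\lambda}\norm{z-x_k}^2 .
\end{equation}
\end{algorithm}

Step 4 is well defined because $z=x_k$ satisfies (\ref{eq:descent}). Conditions (\ref{eq:u}) and (\ref{eq:descent}), with their parameter ranges, are taken from tPLDCA. The test (\ref{eq:zytest}) has disappeared, and the algorithm never waits for (\ref{eq:descent}) to hold. Securing convergence by occasional special steps is in the spirit of Zangwill's spacer steps \cite{zangwill}, although here no single step has to make progress. The anchors are chosen by a version of the farthest-point rule of Gonzalez \cite{gonzalez}.

\subsection{Cost and Density of the Anchors}
Iteration $k$ uses $N_k$ solver steps, plus one if $k$ is a checkpoint, and at most two new values of $g$. After $q$ checkpoints there are at most $\sqrt{2q}$ anchors. Each of them needs one stored solver state and $O(n)$ arithmetic operations per outer iteration. The maximizer in Step 3 can be tracked by storing a single pair. For example, with $N_k\equiv1$ and $k_q=2^q$, the first $k$ iterations use at most $k+\log_2k$ solver steps and $\sqrt{2\log_2k}$ anchors. Sparser checkpoints make the overhead grow as slowly as desired.

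However few they are, the anchors approximate every limiting subproblem.

\begin{proposition}[Density of the anchors]\label{prop:dense}
Every cluster point of $(y_k)$ lies in the closure of $A\coloneqq\{a_1,a_2,\dots\}$.
\end{proposition}
\begin{proof}
The map $y\mapsto y/(1+\norm{y})$ is a homeomorphism of $\R^{2n}$ onto the open unit ball. Hence $d$ is a totally bounded metric that induces the usual topology. Put $\delta_j=\min_{i<j}d(a_j,a_i)$ for $j\ge2$. For any $\delta>0$, the anchors with $\delta_j\ge\delta$ are pairwise at distance at least $\delta$, so there are finitely many of them. Thus $\delta_j\to0$.

If $y_l$ is generated between the creation of $a_{j-1}$ and that of $a_j$, then $d(y_l,A)\le\delta_j$ by the choice of $a_j$. Each of these periods is finite, so $d(y_l,A)\to0$. The claim follows.
\end{proof}

\subsection{Convergence Properties}
Denote the decrease of the $k$th subproblem objective by
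\begin{equation}\label{eq:R}
R_k(z)\coloneqq g(x_k)-\varphi_{y_k}(z)=D_k(z)-\frac{\norm{z-x_k}^2}{2\lambda},\qquad r_k\coloneqq R_k(x_{k+1}).
\end{equation}
Since $x_k$ competes in Step 4, we have $r_k\ge0$. Put
\[
\Phi_k\coloneqq f(x_k)+\Bigl(\frac\gamma2+\rho\Bigr)\norm{x_k-x_{k-1}}^2,\qquad
\kappa\coloneqq1-\frac{\lambda(\rho+\gamma)}{1-\sigma}>0,\qquad
\Delta_0\coloneqq\frac{\Phi_0-\inf f}{\kappa}.
\]
If $\rho=\gamma=0$, then $\Delta_0=f(x_0)-\inf f$. The next theorem uses the Lyapunov argument of \cite[Thm.~4.6]{zy}, which we include in order to record the bound on $\sum_k r_k$.

\begin{theorem}[Convergence of function values]\label{thm:values}
Under Assumptions \ref{as:inf}--\ref{as:solver}, every run of aPLDCA satisfies:
\begin{enumerate}
\item[(a)] $(\Phi_k)$ is nonincreasing;
\item[(b)] $\sum_k\norm{x_{k+1}-x_k}^2<\infty$ and $\sum_kr_k\le\Delta_0$;
\item[(c)] $(f(x_k))$ converges.
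\end{enumerate}
\end{theorem}
\begin{proof}
Write $s_k=\norm{x_{k+1}-x_k}$. By (\ref{eq:u}), for all $z\in\R^n$,
\begin{equation}\label{eq:h}
h(z)\ge h(x_k)+\ip{u_k}{z-x_k}-\gamma s_{k-1}\norm{z-x_k}-\rho s_{k-1}^2 .
\end{equation}
Take $z=x_{k+1}$ and use $2s_{k-1}s_k\le s_{k-1}^2+s_k^2$. Together with (\ref{eq:descent}), this gives
\[
\Phi_k-\Phi_{k+1}\ge D_k(x_{k+1})-(\rho+\gamma)s_k^2\ge\kappa D_k(x_{k+1})\ge0 .
\]
This proves (a). Since $\Phi_k\ge\inf f$, it also gives $\sum_kD_k(x_{k+1})\le\Delta_0$. Now (b) follows from (\ref{eq:descent}) and (\ref{eq:R}). Finally, $(\Phi_k)$ converges and $s_k\to0$, which proves (c).
\end{proof}

We come to the main theorem. Near a noncritical cluster point, a single anchor would eventually offer the same positive decrease at every return of the iterates, and this is incompatible with $\sum_k r_k<\infty$.

\begin{theorem}[Criticality under arbitrary termination]\label{thm:main}
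Let Assumptions \ref{as:inf}--\ref{as:solver} hold. Let $(x_k)$ be generated by aPLDCA with arbitrary inner loop lengths $(N_k)$ and arbitrary checkpoints $(k_q)$. If $\bar x$ is a cluster point of $(x_k)$, then:
\begin{enumerate}
\item[(a)] $\bar x\in\dom g$ and $f(x_k)\to f(\bar x)$;
\item[(b)] $\partial g(\bar x)\cap\partial h(\bar x)\neq\emptyset$.
\end{enumerate}
Moreover, $G(y_k)\to0$ along every subsequence on which $(x_k)$ is bounded.
\end{theorem}
\begin{proof}
(I) \emph{The limiting subproblem.} Let $x_k\to\bar x$ along an infinite index set $\mathcal K$. Every $v\in\partial_\epsilon h(x)$ satisfies
\[
\norm{v}\le\max_{\norm{b}\le1}h(x+b)-h(x)+\epsilon .
\]
Since $h$ is continuous and $\norm{x_k-x_{k-1}}\to0$, condition (\ref{eq:u}) shows that $(u_k)_{k\in\mathcal K}$ is bounded. After shrinking $\mathcal K$, we have $y_k\to\bar y=(\bar x,\bar u)$ along $\mathcal K$. Passing to the limit in (\ref{eq:h}) gives $\bar u\in\partial h(\bar x)$.

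Let $f_\infty=\lim_kf(x_k)$. Along $\mathcal K$ we have $g(x_k)\to\bar g\coloneqq f_\infty+h(\bar x)$. Lower semicontinuity gives $g(\bar x)\le\bar g$, so $\bar x\in\dom g$. By Lemma \ref{lem:basic}(a) and (c),
\begin{equation}\label{eq:Gbar}
\bar G\coloneqq\lim_{k\in\mathcal K}G(y_k)=\bar g-E(\bar y)\ \ge\ G(\bar y)\ \ge\ \frac{\norm{P(\bar y)-\bar x}^2}{2\lambda}.
\end{equation}

(II) \emph{We show that $\bar G=0$.} Suppose that $\bar G>0$. By (\ref{eq:R}), condition (\ref{eq:descent}) is equivalent to
\[
H_k(z)\coloneqq R_k(z)-\frac{1-2\sigma}{2\lambda}\norm{z-x_k}^2\ge0 .
\]
For $z\in\dom g$, define the limiting functions
\[
\bar R(z)\coloneqq\bar g-\varphi_{\bar y}(z),\qquad
\bar H(z)\coloneqq\bar R(z)-\frac{1-2\sigma}{2\lambda}\norm{z-\bar x}^2 .
\]
By (\ref{eq:Gbar}), $\bar R(P(\bar y))=\bar G$ and $\bar H(P(\bar y))\ge\min\{1,2\sigma\}\,\bar G>0$. The functions $\bar R\circ P$ and $\bar H\circ P$ are continuous by Lemma \ref{lem:basic}(a). Proposition \ref{prop:dense} therefore provides an anchor $a_j$ with
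\[
\bar R(P(a_j))>\bar G/2,\qquad \bar H(P(a_j))>0 .
\]
Fix this $j$. For large $k$, let $w^k\in W_k$ be the point stored as $w_j$ during Step 4 of iteration $k$. The index $j$ occurs infinitely often in $(j_q)$, so the number of steps performed on $a_j$ tends to infinity. By Lemma \ref{lem:basic}(b), $w^k\to P(a_j)$ and $g(w^k)\to g(P(a_j))$. Consequently, along $\mathcal K$,
\[
R_k(w^k)\to\bar R(P(a_j)),\qquad H_k(w^k)\to\bar H(P(a_j)).
\]
For all large $k\in\mathcal K$, the point $w^k$ thus satisfies (\ref{eq:descent}), and Step 4 gives $r_k\ge R_k(w^k)>\bar G/2$. This contradicts Theorem \ref{thm:values}(b).

(III) \emph{Conclusion.} Since $\bar G=0$, (\ref{eq:Gbar}) gives $G(\bar y)=0$ and $\bar g=E(\bar y)=g(\bar x)$. The latter proves (a). The former gives $\bar u\in\partial g(\bar x)$ by Lemma \ref{lem:basic}(c), which proves (b). Finally, (I) and (II) show that every subsequence on which $(x_k)$ is bounded has a further subsequence along which $G(y_k)\to0$. This proves the last assertion.
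\end{proof}

\begin{remark}[Sharpness]
Take $\rho=\gamma=0$ and $N_k\equiv1$, and fix rules for choosing subgradients of $h$ and for breaking ties. Then aPLDCA is a reliable local method. By Theorem \ref{thm:revisit}, no such method can manage with finitely many indefinitely pursued subproblems. By Theorem \ref{thm:diverge}, none can guarantee convergence of $(x_k)$, even for polyhedral data with compact domain. Theorem \ref{thm:main} is best possible among local methods in both respects.
\end{remark}

\begin{remark}[Warm starts]
The proof uses Assumption \ref{as:solver} only for the runs on the anchors. It therefore applies to warm-started solvers, and pathwise to randomized ones, as long as these runs are minimizing sequences.
\end{remark}

\section{The Minimax Gap for a Given Number of Solver Steps}\label{sec:minimax}
Assumption \ref{as:solver} allows the solver to stall for any finite time, so it cannot yield a rate. For quantitative statements we need an \emph{error profile}, that is, a nonincreasing function $e:\{1,2,\dots\}\to(0,\infty)$ that tends to zero. We say that the solver has profile $e$ at $y$ if
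\begin{equation}\label{eq:profile}
\varphi_y(z_i(y))-E(y)\le e(i)\qquad\text{for all } i\ge1 .
\end{equation}
For $\Delta>0$, let $\mathcal P(\Delta,e)$ be the class of instances, in all dimensions, such that $f(x_0)-\inf f\le\Delta$ and (\ref{eq:profile}) holds at every $y=(x,u)$ with $x\in\dom g$ and $u\in\partial h(x)$. For a solver-driven method $M$, define
\[
\mathcal E_t(M)\coloneqq\sup_{\mathcal P(\Delta,e)}\ \min\{G(x,u)\mid x\text{ is available after at most $t$ requests},\ u\in\partial h(x)\}.
\]
Finally, let
\begin{equation}\label{eq:B}
B(t)\coloneqq\min\Bigl\{\frac{\Delta+e(i_1)+\dots+e(i_K)}{K+1}\ \Bigm|\ K\ge0,\ \ i_1+\dots+i_K\le t\Bigr\},
\end{equation}
where $i_1,\dots,i_K$ are positive integers. The upper bound in the next theorem is the usual telescoping estimate for inexact DC algorithms; cf.\ \cite{maskan} and \cite[Thm.~3.1]{pokutta}. The new part is that it cannot be improved at all, even by methods that revisit subproblems or evaluate (\ref{eq:zytest}) free of charge.

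\begin{theorem}[Exact minimax gap]\label{thm:minimax}
For every $\Delta>0$, every error profile $e$ and every integer $t\ge1$,
\[
\min_M\mathcal E_t(M)=B(t),
\]
where $M$ ranges over all solver-driven methods, local or not.
\end{theorem}
\begin{proof}
Write $B=B(t)$, and note that $B>0$.

(I) \emph{Upper bound.} If $y=(x,u)$ with $u\in\partial h(x)$, then $f(x)-f(z)\ge g(x)-\varphi_y(z)$ for all $z\in\dom g$. Take a minimizing list in (\ref{eq:B}). Set $y_k=(x_k,u_k)$ with $u_k\in\partial h(x_k)$, and $x_k=z_{i_k}(y_{k-1})$ for $1\le k\le K$. Then
\[
G(y_{k-1})\le f(x_{k-1})-f(x_k)+e(i_k),\qquad G(y_K)\le f(x_K)-f(P(y_K)).
\]
Summing gives $\sum_{k=0}^KG(y_k)\le\Delta+\sum_ke(i_k)=(K+1)B$, so one of these gaps is at most $B$.

(II) \emph{The hard instance.} For $0\le l\le t$, let $V(l)$ be the maximum of $\sum_{k=1}^K(B-e(i_k))$ over all lists with $K\ge0$ and $i_1+\dots+i_K\le l$. Then $V(0)=0$, and
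\begin{equation}\label{eq:V}
0\le V(j)\le\Delta-B\quad(0\le j\le t),\qquad V(l)\ge V(j)+B-e(l-j)\quad(0\le j<l\le t).
\end{equation}
The upper bound on $V(j)$ holds because $(K+1)B\le\Delta+\sum_ke(i_k)$ for every list in (\ref{eq:B}). The last inequality follows by appending $l-j$ to a list. Put $V(t+1)\coloneqq\Delta$.

Fix $\varepsilon\in(0,B)$, let $\mu=\min\{B-\varepsilon,e(t)\}$, and take $\delta>0$ with $2\delta^2\le\lambda\mu$. Let $p_0,\dots,p_{t+1}$ be the standard basis vectors of $\R^{t+2}$ multiplied by $\delta$, and let $C$ be their convex hull. For $0\le j\le t$, define
\[
c_{jl}\coloneqq\begin{cases}
-\Delta,&l<j,\\
0,&l=j,\\
B-\varepsilon-e(l-j),&j<l\le t,\\
B-\varepsilon,&l=t+1 .
\end{cases}
\]
Let $\ell$ and $\ell_0,\dots,\ell_t$ be the linear functions determined by
\[
\ell(p_l)=-V(l),\qquad \ell_j(p_l)=V(j)-V(l)+c_{jl}\qquad(0\le l\le t+1).
\]
Set $g=\ell+\iota_C$, $h=\max_{0\le j\le t}\ell_j$ and $x_0=p_0$.

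By (\ref{eq:V}), $\ell_j(p_j)=0$ and $\ell_j(p_l)\le-\varepsilon$ for $l\ne j$. Hence $h\le0$ on $C$. Moreover, for $j\le t$ we have $h(p_j)=0$ and $\partial h(p_j)=\{\nabla\ell_j\}$. It follows that $f(x_0)=0$ and $f\ge g\ge-\Delta$ on $C$.

(III) \emph{Its subproblems.} Fix $j\le t$ and put $y=(p_j,\nabla\ell_j)$. For a convex combination $z=\sum_l\omega_lp_l$,
\begin{equation}\label{eq:model}
g(p_j)-\varphi_y(z)=\sum_l\omega_lc_{jl}-\frac{\norm{z-p_j}^2}{2\lambda}.
\end{equation}
Since $c_{jl}\le B-\varepsilon-\mu$ for all $l\le t$, the sum is at most $B-\varepsilon-\mu(1-\omega_{t+1})$. Convexity of the squared norm gives
\[
\norm{z-p_j}^2\ge2\delta^2+2\ip{p_{t+1}-p_j}{z-p_{t+1}}
=2\delta^2-2\delta^2(1-\omega_{t+1}+\omega_j)\ge2\delta^2-4\delta^2(1-\omega_{t+1}).
\]
Because $2\delta^2\le\lambda\mu$, the quantity (\ref{eq:model}) is at most $B-\varepsilon-\delta^2/\lambda$, with equality at $z=p_{t+1}$. Therefore
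\[
P(y)=p_{t+1},\qquad G(y)=B-\varepsilon-\delta^2/\lambda,\qquad
\varphi_y(p_{j+i})-E(y)=e(i)\quad(1\le i\le t-j).
\]

(IV) \emph{Lower bound.} Let $z_i(p_j,\nabla\ell_j)=p_{\min\{j+i,\,t+1\}}$ for $j\le t$, and let the solver be exact on all other inputs. By (II) and (III), the instance belongs to $\mathcal P(\Delta,e)$. As long as $p_{t+1}$ is not available, each request returns a vertex and raises the largest available index by at most one. After $t$ requests, all available points are thus among $p_0,\dots,p_t$. Hence $\mathcal E_t(M)\ge B-\varepsilon-\delta^2/\lambda$ for every $M$. Let $\delta\to0$ and then $\varepsilon\to0$.
\end{proof}

The minimax gap has a simple asymptotic form.

\begin{proposition}\label{prop:B}
We have $B(t)\le N\Delta/t+e(N)$ for all integers $N\ge1$, and $B(t)\to0$. If $B(t)<\Delta$, there is an integer $N\ge1$ such that
\begin{equation}\label{eq:N}
N\,\frac{\Delta-B(t)}{t}+e(N)\le B(t).
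\end{equation}
Consequently, $B(t)\sim\min_{N\ge1}\{N\Delta/t+e(N)\}$ as $t\to\infty$.
\end{proposition}
\begin{proof}
The first bound follows from the list consisting of $\lfloor t/N\rfloor$ copies of $N$. It implies $B(t)\to0$. If $B(t)<\Delta$, a minimizing list in (\ref{eq:B}) is nonempty and satisfies
\[
\sum_k\bigl(B(t)-e(i_k)\bigr)=\Delta-B(t)\ge\sum_ki_k\,\frac{\Delta-B(t)}{t}.
\]
Hence (\ref{eq:N}) holds for some $N=i_k$. For this $N$ we have $N\Delta/t+e(N)\le B(t)\Delta/(\Delta-B(t))$, which proves the last claim.
\end{proof}

\begin{example}
If $e(i)=c\,i^{-\beta}$ with $c,\beta>0$, then
\[
B(t)\sim(1+1/\beta)(\beta c)^{1/(1+\beta)}(\Delta/t)^{\beta/(1+\beta)} .
\]
If $e(i)=c\exp(-\beta i)$, then $B(t)\sim\Delta\ln t/(\beta t)$.
\end{example}

\section{An Implementation of aPLDCA with Nearly Minimax Cost}\label{sec:impl}
The optimal method in Theorem \ref{thm:minimax} needs $\Delta$, $e$ and $t$. Theorem \ref{thm:main} leaves the lengths $N_k$ entirely free, and we now use this freedom to dispense with all three.

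\subsection{Choice of the Inner Loop Lengths}
Fix $\eta\in(0,1/4]$, and define candidate lengths and their partial sums by
\[
L_1=1,\qquad L_{j+1}=\lfloor(1+\eta)L_j\rfloor+1,\qquad S_j=L_1+\dots+L_j .
\]
Let $t_k=N_0+\dots+N_{k-1}$, with $t_0=0$. The \emph{score} of a length that has already been used is $r_l/N_l$, where $l$ is the latest iteration that used it and $r_l$ is given by (\ref{eq:R}). Scores need no evaluations beyond those of Step 4.

\begin{algorithm}[ht]
\caption{aPLDCA with Adaptive Inner Loop Lengths}\label{alg:adaptive}
Run Algorithm \ref{alg:main} with $\sigma=1/2$. If $L_1,\dots,L_J$ are the lengths used before iteration $k$, choose $N_k$ as follows.

\medskip
\textbf{Trial iteration:} if $J=0$ or $S_{J+1}\le\eta t_k$, set $N_k=L_{J+1}$.

\medskip
\textbf{Greedy iteration:} otherwise, let $N_k$ be a length among $L_1,\dots,L_J$ with the highest score.
\end{algorithm}

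Choosing the action whose last reward was largest is the greedy policy of Heidari et al.\ \cite{hkr} for bandits with decaying rewards. Our rewards $r_k$ need not decay and our actions have different costs, so we give a direct analysis.

\subsection{Total Number of Solver Steps}
\begin{theorem}[Adaptation to an unknown solver]\label{thm:adaptive}
Let Assumptions \ref{as:inf}--\ref{as:solver} hold, and suppose that the solver has profile $e$ at the pairs $y_k$ generated by Algorithm \ref{alg:adaptive}. Then, for all integers $t$ and $N$ with $1\le N\le\eta^3t/2$,
\[
\min\{G(y_k)\mid t_k\le t\}\le(1+6\eta)\frac{N\Delta_0}{t}+e(N).
\]
\end{theorem}
\begin{proof}
For $\sigma=1/2$, condition (\ref{eq:descent}) reads $R_k(z)\ge0$. Hence $x_{k+1}$ minimizes $\varphi_{y_k}$ over all of $W_k$, and
\begin{equation}\label{eq:rG}
G(y_k)\le r_k+e(N_k).
\end{equation}

(I) \emph{A length close to $N$ is tried early.} Let $j$ be the least index with $L_j\ge N$. Then $L_j\le(1+\eta)N$. This is clear for $j=1$, and otherwise $L_j\le(1+\eta)(N-1)+1$. Since $L_{i+1}\ge(1+\eta)L_i$ for all $i$, we also have $S_j\le(1+1/\eta)L_j$.

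Every length is eventually tried, because $t_k\to\infty$. Let $k^*$ be the trial iteration of $L_j$. If no greedy iteration precedes $k^*$, then $t_{k^*+1}=S_j$. Otherwise, let $k$ be the last greedy iteration before $k^*$, and let $J<j$ be the number of lengths used by then. We have $\eta t_k<S_{J+1}\le S_j$ and $N_k\le L_J$, so
\[
t_{k^*+1}\le S_j/\eta+L_J+L_{J+1}+\dots+L_j\le(1+1/\eta)S_j .
\]
In both cases,
\begin{equation}\label{eq:early}
t_{k^*+1}\le(1+\eta)^3N/\eta^2\le2N/\eta^2\le\eta t .
\end{equation}

(II) \emph{Most steps belong to greedy iterations.} Let $K$ be the largest index with $t_K\le t$. By (\ref{eq:early}), $K>k^*$, and the iterations $k^*<k\le K$ have total length $t_{K+1}-t_{k^*+1}\ge(1-\eta)t$. The trial iterations among them have total length at most $\eta t$, by the trial condition at the last of them. So the set $\mathcal G$ of greedy iterations in this range satisfies
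\[
\sum_{k\in\mathcal G}N_k\ge(1-2\eta)t .
\]

(III) \emph{Each greedy iteration is paid for by an earlier decrease.} Among the iterations $l<K$ with $N_l=L_j$, let $l^*$ have the smallest $r_l$. At the start of each iteration $k\in\mathcal G$, the score of $L_j$ is at least $r_{l^*}/L_j$. Let $\pi(k)$ be the last iteration before $k$ that used the length $N_k$. The greedy choice gives
\[
r_{\pi(k)}\ge N_k\,r_{l^*}/L_j .
\]
The map $\pi$ is injective, since $k$ is the first iteration after $\pi(k)$ with that length. Summing over $\mathcal G$, and using (II) and Theorem \ref{thm:values}(b), we obtain $(1-2\eta)t\,r_{l^*}/L_j\le\Delta_0$. As $\eta\le1/4$, it follows that
\[
r_{l^*}\le\frac{1+\eta}{1-2\eta}\cdot\frac{N\Delta_0}{t}\le(1+6\eta)\frac{N\Delta_0}{t}.
\]
Now apply (\ref{eq:rG}) at $l^*$ and use $e(L_j)\le e(N)$.
\end{proof}

In the following corollary, the steps spent on the anchors are counted as well.

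\begin{corollary}[Asymptotic optimality]\label{cor:optimal}
Let $M_\eta$ be Algorithm \ref{alg:adaptive} with $\rho=\gamma=0$ and $k_q=2^q$. This method satisfies Theorems \ref{thm:values} and \ref{thm:main} on every instance. Moreover, for every $\Delta>0$ and every error profile $e$,
\[
\limsup_{t\to\infty}\ \frac{\mathcal E_t(M_\eta)}{\min_M\mathcal E_t(M)}\le1+6\eta .
\]
\end{corollary}
\begin{proof}
The first claim holds because $M_\eta$ is a special case of Algorithm \ref{alg:main}. Put $t'=t-\lceil\log_2t\rceil$. If $t_k\le t'$, then $k\le t$, so at most $\log_2t$ checkpoints precede iteration $k$. Thus $x_k$ is available after at most $t$ requests.

For large $t$, take $N$ as in (\ref{eq:N}). Then $N\le tB(t)/(\Delta-B(t))=o(t)$. Hence $N\le\eta^3t'/2$ once $t$ exceeds a threshold that depends only on $\eta$, $\Delta$ and $e$. Since $\Delta_0\le\Delta$ on $\mathcal P(\Delta,e)$, Theorem \ref{thm:adaptive} and (\ref{eq:N}) give
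\[
\mathcal E_t(M_\eta)\le(1+6\eta)\frac{N\Delta}{t'}+e(N)
\le(1+6\eta)\,\frac{t}{t'}\,\frac{\Delta}{\Delta-B(t)}\,B(t).
\]
Both fractions in the last expression tend to one, and Theorem \ref{thm:minimax} completes the proof.
\end{proof}

\begin{remark}[Selecting an output]
Keep, for each length, the pair $y_l$ with the smallest $r_l$ so far. By part (III) of the proof of Theorem \ref{thm:adaptive}, this list of $O(\eta^{-1}\log t)$ pairs contains one that satisfies the bound. To obtain a single pair, run the solver for $L$ steps on each listed $y=(x,u)$ and return the one with the smallest value of $g(x)-\varphi_y(z_L(y))$. This value lies in $[G(y)-e(L),G(y)]$, so the selection adds at most $e(L)$ to the bound.
\end{remark}

\section{Conclusion}\label{sec:concl}
The convergence guarantees of tPLDCA do not require an accuracy test. They hold for every $g\in\Gamma_0(\R^n)$, every solver that converges in value, and every way of stopping the inner loop, once an arbitrarily sparse sequence of extra steps is spent on suitably chosen earlier subproblems. For local methods such extra steps are necessary, and criticality of cluster points cannot be strengthened to convergence of the iterates. When the solver has a uniform error bound, the inner loop lengths can be chosen from observed decreases so that the gap is asymptotically within any prescribed factor larger than one of the exact minimax value.

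Our lower bounds concern the deterministic methods of Definition \ref{def:method}. They do not cover extrapolation or line searches, and we leave open whether these can improve on $B(t)$.

\begin{thebibliography}{99}
\bibitem{bc} H.~H. Bauschke and P.~L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. 2nd ed., Springer, 2017.

\bibitem{chenloris} J.~Chen and I.~Loris. On starting and stopping criteria for nested primal-dual iterations. arXiv:1806.07677, 2018.

\bibitem{fmss} O.~P. Ferreira, B.~S. Mordukhovich, W.~M.~S. Santos and J.~C.~O. Souza. An inexact boosted difference of convex algorithm for nondifferentiable functions. arXiv:2412.05697, 2024.

\bibitem{gonzalez} T.~F. Gonzalez. Clustering to minimize the maximum intercluster distance. \emph{Theoret. Comput. Sci.} 38:293--306, 1985.

\bibitem{hkr} H.~Heidari, M.~Kearns and A.~Roth. Tight policy regret bounds for improving and decaying bandits. In \emph{Proc. IJCAI}, 2016.

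\bibitem{khanh} P.~D. Khanh, V.~V.~H. Khoa, B.~S. Mordukhovich, D.~B. Tran and N.~V. Vo. Inexact DC algorithms in Hilbert spaces with applications to PDE-constrained optimization. arXiv:2601.06622, 2026.

\bibitem{machart} P.~Machart, S.~Anthoine and L.~Baldassarre. Optimal computational trade-off of inexact proximal methods. arXiv:1210.5034, 2012.

\bibitem{maskan} H.~Maskan, Y.~Hou, S.~Sra and A.~Yurtsever. Revisiting Frank--Wolfe for structured nonconvex optimization. Preprint, 2025.

\bibitem{ny} A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{oliveira} W.~de Oliveira. Proximal bundle methods for nonsmooth DC programming. \emph{J. Global Optim.} 75:523--563, 2019.

\bibitem{ot} W.~de Oliveira and M.~P. Tcheou. An inertial algorithm for DC programming. \emph{Set-Valued Var. Anal.} 27:895--919, 2019.

\bibitem{pham} T.~Pham Dinh and H.~A. Le Thi. Convex analysis approach to d.c.\ programming: theory, algorithms and applications. \emph{Acta Math. Vietnam.} 22:289--355, 1997.

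\bibitem{pokutta} S.~Pokutta. Scalable DC optimization via adaptive Frank--Wolfe algorithms. arXiv:2507.17545, 2025.

\bibitem{souza} J.~C.~O. Souza, P.~R. Oliveira and A.~Soubeyran. Global convergence of a proximal linearized algorithm for difference of convex functions. \emph{Optim. Lett.} 10:1529--1539, 2016.

\bibitem{sun} W.~Sun, R.~J.~B. Sampaio and M.~A.~B. Candido. Proximal point algorithm for minimization of DC function. \emph{J. Comput. Math.} 21:451--462, 2003.

\bibitem{yht} L.~Yang, J.~Hu and K.-C. Toh. An inexact Bregman proximal difference-of-convex algorithm with two types of relative stopping criteria. arXiv:2406.04646, 2024.

\bibitem{zangwill} W.~I. Zangwill. \emph{Nonlinear Programming: A Unified Approach}. Prentice-Hall, 1969.

\bibitem{zy} Y.~Zhang and I.~Yamada. An inexact proximal linearized DC algorithm with provably terminating inner loop. arXiv:2305.06520, 2023.
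\end{thebibliography}

\end{document}
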